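# Learning Local Fermionic Lindbladians with One Pulse at the Optimal Quartic Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sample complexity of learning a $k$-local, parity-covariant Lindbladian on $m$ fermionic modes when no interaction graph is supplied. Let $\bar\alpha$ bound the interaction strength per mode, let $\mathsf d$ bound the approximate coefficient degree, and put $\nu=\varepsilon/(\bar\alpha\mathsf d)$. A two-round protocol that interrupts each evolution at most once reaches total coefficient error $\varepsilon$ per mode from $\widetilde O_k(\nu^{-4}\log m)$ samples, without external modes. The previous bound was polynomial in $m$ and required $m$ ancillary modes. We prove that the quartic rate is optimal once $m$ exceeds a fixed power of $1/\nu$. Every adaptive protocol, with arbitrary ancillas and control, needs $\Omega(\nu^{-4}\log m)$ samples unless one of its experiments combines $\Omega(\nu^{-2}\log m)$ samples coherently. For qubits, $O(\nu^{-2}\log m)$ separate, uninterrupted experiments suffice. The proof also shows that, below the same threshold, no joint measurement improves on two-copy Bell sampling for estimating fermionic covariance entries.

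## 1 Introduction

### 1.1 Motivation and related work

Characterizing a quantum simulator includes finding couplings and noise correlations that were not part of its design. This task is called structure learning. For qubits, an unknown interaction graph costs little. Local Lindbladians can be learned from short-time data [2–4], and Lewis, Tang, and Wright [3] need only $O(\nu^{-2}\log m)$ product-state experiments. This count is logarithmic in the system size and attains the standard quantum limit in the precision.

Möbus, Stilck França, and Rouzé [1] obtained the same scaling for fermions on a known bounded-degree graph. Without the graph, their protocol uses $m$ idle ancillary modes and $\widetilde O_k(m^{\lfloor k/2\rfloor}\nu^{-2}\log m)$ samples, and they ask whether the polynomial factor can be reduced. Methods that ignore locality depend on the total generator strength [5], so they also cost a power of $m$. This leaves open whether fermionic structure learning can match its qubit counterpart.

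We show that it can in the system size, and that it cannot in the precision unless very many samples are combined coherently.

The closest results concern states. Bell sampling on two copies estimates the magnitudes of $M$ Pauli expectations from $O(\varepsilon^{-4}\log M)$ copies [6]. King, Gosset, Kothari, and Babbush [7] recover the signs by graph coloring, including for fermionic observables, and Li [8] gives an efficient protocol for arbitrary Pauli lists. These methods could be applied to two stored Choi states of the evolution, at the price of $3m$ noiseless external modes. In our protocol every mode is subject to the unknown dynamics.

For measurements on $c<1/\varepsilon$ copies at a time, Chen, Gong, and Ye [9] proved that estimating all $n$-qubit Pauli expectations takes $\Omega(\min\{2^n/(c\varepsilon^2),1/(c^3\varepsilon^4)\})$ copies. Li [8] proved a lower bound of order $\varepsilon^{-4}\log M$ for $c=2$ and also studies larger batches. One might expect a gradual improvement with $c$. The fermionic Fisher information per copy grows linearly in $c$ [10], and unrestricted joint measurements restore inverse-square scaling [11, 12]. We prove that there is no improvement up to $c$ of order $\varepsilon^{-2}\log M$. To our knowledge, no earlier lower bound of the Bell-sampling order is uniform in $c$.

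Several ingredients come from earlier work:

- The model, internal markers, and signed inversion are from [1].
- Screening by squared signals, followed by coloring, is the strategy of [6, 7]. A mid-evolution gate layer was used for non-Markovian noise in [13].
- Simulating an evolution from a program state is a known lower-bound method, used for qubit Lindbladians in [3].
- The generating-function argument of Lemma 6.2 appears in [14].
- Lemma 6.1 is related to de Finetti and monogamy bounds [15, 16]. Its proof uses Lindeberg replacement [17].

### 1.2 Odd couplings of unknown location

Stray hopping $a_x^\dagger a_y+\mathrm{h.c.}$ and correlated loss with jump operator $a_x+a_y$ both contain terms that are odd at $x$ and odd at $y$. If $x$ and $y$ lie in different blocks, experiments that are even on each block do not see these terms at first order. At second order the odd factors can pair up. Our pulse routes the output of one such transition into the input of a second one, which makes its square visible without knowing its location. Resolving a square of size $\nu^2$ costs $\nu^{-4}$ samples. The lower bound shows that this cost belongs to the problem itself.

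## 2 Main results

**Common assumptions and experimental access.** The generator is a sum of parity-covariant Lindblad terms on at most $k$ modes each, with total strength at most $\bar\alpha$ on every mode. Up to a small tail, each mode is involved in at most $\mathsf d$ coefficients. The error is the largest, over modes, of the summed coefficient errors involving that mode. Throughout,
$$\nu:=\frac{\varepsilon}{\bar\alpha\mathsf d},$$
and $\widetilde O$ hides only powers of $\log(e/\nu)$.

A *sample* is one use of $e^{t\mathcal L}$, for any chosen $t\ge0$. An *experiment* may interleave samples with ideal parity-respecting operations on the system and on ancillas. Only classical data pass between experiments. A protocol has *depth* $c$ if every experiment uses at most $c$ samples. Sample bounds hold on every run. The protocols of [1] have depth one.

**Structure learning with one pulse.** Theorem 5.3 gives a depth-two protocol without external modes that succeeds with probability $1-\delta$ using
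$$N=\widetilde O_k\big(\nu^{-4}\log(m/\delta)\big)$$
samples. Its first round uses operations on $O(k)$ consecutive modes, in an ordering that may be unrelated to the interactions. Its second round uses uninterrupted evolution and joins the blocks that the first round found to be coupled.

**Optimality of the quartic rate.** Let $k\ge2$, $\mathsf d\ge3$, $\varepsilon\le\bar\alpha/64$, and $m\ge\nu^{-400}$. Theorem 7.2 gives a matching lower bound for an absolute constant $a>0$. At constant failure probability, the optimal sample count is therefore
$$N=\widetilde\Theta_k\big(\nu^{-4}\log m\big)\qquad\text{for every depth}\quad 2\le c\le a\,\nu^{-2}\log m .$$
The hard generators are purely dissipative and have linear jump operators. The exponent $400$ is not optimized.

**Consequences and extensions.** The depth threshold is sharp up to logarithmic factors, because unrestricted depth allows $\widetilde O_k(\nu^{-2}\log^2m)$ samples (Proposition 7.4). Corollary 6.5 determines the copy complexity of fermionic covariance estimation, up to constants, for all batch sizes below the threshold.

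## 3 Preliminaries

### 3.1 Majorana basis and parity

Mode $j\in[m]$ carries the Majorana operators $\gamma_{2j-1},\gamma_{2j}$. For a *label* $A\subseteq[2m]$, let
$$\Gamma_A=i^{|A|(|A|-1)/2}\prod_{a\in A}\gamma_a ,$$
with the factors in increasing order. These Hermitian unitaries are orthonormal for $\langle Y,X\rangle=\tau(Y^\dagger X)$, where $\tau$ always denotes a normalized trace.

We write $\operatorname{supp}A$ for the set of modes met by $A$, and $A^c=[2m]\setminus A$. The parity of $A$ is that of $|A|$. An even operator commutes with all operators on other modes. Physical states and effects are even. The symbol $C_k$ denotes constants depending only on $k$.

### 3.2 Local generators and coefficient error

We use the model of [1]. The generator is $\mathcal L=\sum_{|e|\le k}\mathcal L_e$, with
$$\mathcal L_e(\rho)=-i[H_e,\rho]+\sum_{A,B}G^e_{A,B}\Big(\Gamma_A\rho\Gamma_B-\tfrac12\{\Gamma_B\Gamma_A,\rho\}\Big).$$
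Here $H_e$ is even, Hermitian, traceless, and supported on $e$. The matrix $G^e$ is positive semidefinite, is indexed by nonempty labels supported on $e$, and vanishes between labels of different parity. With $\alpha_e=\|\mathcal L_e\|_{2\to2}$, we assume
$$\sum_{e\ni j}\alpha_e\le\bar\alpha\qquad\text{for every mode }j.$$
The same formula defines $\mathcal L_e$ when idle modes are added, and $\alpha_e$ does not change [1, Lemma 4.1]. If $Z$ is even and supported outside $e$, then
$$\mathcal L_e(XZ)=\mathcal L_e(X)Z,\qquad \mathcal L_e^\dagger(Z)=0. \tag{1}$$

The learner must estimate $x=(h,G)$, where $\sum_eH_e=\sum_Ah_A\Gamma_A$ and $G=\sum_eG^e$. A coefficient *involves* the modes in the supports of its labels. The norm $\|x\|_{\mathrm{loc},1}$ is the maximum over modes of the summed moduli of the coefficients involving that mode. The degree $\deg x$ is the largest number of nonzero coefficients involving one mode. We say that $\mathcal L$ has *degree $\mathsf d$ with tail $b$* if $\|x-x'\|_{\mathrm{loc},1}\le b$ for some array $x'$ with $\deg x'\le\mathsf d$.

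### 3.3 Transfer entries and signed inversion

For even labels $A,B$, define the real transfer curve
$$\Phi_t(A,B)=\langle\Gamma_A,e^{t\mathcal L}(\Gamma_B)\rangle\in[-1,1],$$
and let $\dot\Phi_0(A,B)$ be its derivative at zero.

A *query* is a pair $(C,D)$ of labels with the same parity $p$ and $1\le|\operatorname{supp}(C\cup D)|\le k$. There are $O_k(m^k)$ queries. With $\eta$ a Majorana on an idle external mode, put
$$\Lambda_{C,D}=\langle\Gamma_C\eta^p,\mathcal L(\Gamma_D\eta^p)\rangle .$$
The external mode serves only to define this number. Since $\mathcal L_e$ changes labels only inside $e$,
$$|\Lambda_{C,D}|\le\sum_{e\supseteq\operatorname{supp}(C\triangle D)}\alpha_e\le\bar\alpha\qquad(C\ne D). \tag{2}$$

**Lemma 3.1 (Signed inversion; [1, Lemma 7.1 and proof of Theorem 7.2]).** *Given $\varepsilon_L>0$ and estimates of $\Lambda_{C,D}$ to error $\varepsilon_L$ for all queries, one can compute an array $\widehat x$ in $O_k(m^k)$ operations with the following property. If $\mathcal L$ has degree $\mathsf d$ with tail $b$, then*
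$$\|\widehat x-x\|_{\mathrm{loc},1}\le9\cdot16^k\,\mathsf d\,\varepsilon_L+2\cdot4^kb .$$

## 4 Internal markers without geometry

A marker inside the system evolves and may interact with the target. In [1], a known graph keeps three markers apart so that their effects can be calibrated. We show that $2k+1$ markers cancel all such effects exactly, wherever they are placed.

### 4.1 Exact cancellation and linear differentiation

**Lemma 4.1 (Marker cancellation).** *Let $(C,D)$ be a query. Let $E_1,\dots,E_{2k+1}$ be labels with the parity of $D$, whose supports are disjoint from one another and from $\operatorname{supp}(C\cup D)$. Put $E_V=\bigcup_{i\in V}E_i$. There are real numbers $a_V$, independent of $\mathcal L$, with $\sum_V|a_V|\le2^k$ and*
$$\Lambda_{C,D}=\sum_{V\subseteq[2k+1],\ |V|\text{ odd}}a_V\,\dot\Phi_0(C\cup E_V,D\cup E_V).$$

*Proof.* For any $V\subseteq[2k+1]$, let $\Xi_V$ be whichever of $\Gamma_{E_V}$ and $\Gamma_{E_V}\eta$ has the parity of $D$. For odd $|V|$ it is $\Gamma_{E_V}$. Set
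$$g_e(V)=\langle\Gamma_C\Xi_V,\mathcal L_e(\Gamma_D\Xi_V)\rangle,$$
so that $\sum_eg_e(\varnothing)=\Lambda_{C,D}$.

At most $k$ of the supports of the $E_i$ meet $e$. If $V$ and $V'$ agree on those indices, then $\Xi_{V'}=\Xi_VZ$ for an even unitary $Z$ supported outside $e$. By (1), $g_e(V')=g_e(V)$. Hence $g_e$ is a linear combination of the characters $\chi_U(V)=(-1)^{|U\cap V|}$ with $|U|\le k$.

The average of $\chi_U$ over the $4^k$ odd sets $V$ vanishes whenever $1\le|U|\le2k$. Put $\tilde a_V=4^{-k}\sum_{|U|\le k}\chi_U(V)$. For $|U'|\le k$, it follows that
$$\sum_{|V|\text{ odd}}\tilde a_V\chi_{U'}(V)=1=\chi_{U'}(\varnothing).$$
Thus $\sum_{|V|\text{ odd}}\tilde a_Vg_e(V)=g_e(\varnothing)$. The same orthogonality and Cauchy–Schwarz give $\sum_{|V|\text{ odd}}|\tilde a_V|\le2^k$.

Finally, $\Gamma_C\Gamma_{E_V}$ and $\Gamma_D\Gamma_{E_V}$ differ from $\Gamma_{C\cup E_V}$ and $\Gamma_{D\cup E_V}$ by phases with the same square. For odd $|V|$ we therefore have $\sum_eg_e(V)=\pm\dot\Phi_0(C\cup E_V,D\cup E_V)$. Absorb this known sign into $a_V$. ∎

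We will multiply two derivative formulas, so they must be linear in the curves.

**Lemma 4.2 (Linear derivative formula).** *For every integer $\ell\ge1$ there are times $t_0,\dots,t_\ell\in[0,(8k\bar\alpha)^{-1}]$ and real weights $w_i$, with $W:=\sum_i|w_i|=16k\ell^2\bar\alpha$, such that*
$$\Big|\sum_iw_i\Phi_{t_i}(A,B)-\dot\Phi_0(A,B)\Big|\le\Delta:=4^{k(k+1)}2^{-\ell}W$$
*for all even $A,B$ with $|\operatorname{supp}B|\le2k(k+1)$. The support of $A$ is unrestricted.*

*Proof.* See Appendix A. ∎

### 4.2 Block-even labels

Call a partition of the modes *admissible* if every block has between $3k+2$ and $k(6k+3)$ modes. A label is *block-even* if its restriction to each block is even. A label on one block is *proper* if it is neither empty nor the set of all Majoranas of that block.

Fix an admissible partition and a query $(C,D)$. The at most $k$ blocks meeting $\operatorname{supp}(C\cup D)$ are *active*. In each active block, choose $2k+1$ modes outside this support. For $F\in\{C,D\}$, define $E_i^F$ on the $i$th chosen mode of every active block: take one of its Majoranas if $F$ is odd on that block, and both otherwise.

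These labels satisfy the hypotheses of Lemma 4.1. Denote the resulting coefficients by $a_V^F$. For odd $|V|$, the label $F\cup E_V^F$ is block-even. Moreover, $C\cup E^F_V$ and $D\cup E^F_V$ are proper on every active block, empty elsewhere, and supported on at most $2k(k+1)$ modes. Define
$$\Lambda^F=\sum_{|V|\text{ odd}}\sum_ia_V^F\,w_i\,\Phi_{t_i}(C\cup E_V^F,D\cup E_V^F). \tag{3}$$
Lemmas 4.1 and 4.2 give
$$|\Lambda^F-\Lambda_{C,D}|\le2^k\Delta,\qquad|\Lambda^F|\le2^kW. \tag{4}$$
All inputs in $\Lambda^D$ are block-even, and all outputs in $\Lambda^C$ are block-even.

## 5 Structure learning with one pulse

### 5.1 Even block experiments

The two experiments below depend on the partition but not on the query.

**Proposition 5.1 (Uninterrupted estimator).** *For an admissible partition, there is a one-sample experiment with the following property. For every query with $C\triangle D$ block-even, it yields an estimator with mean $\Lambda^D$ and modulus at most $C_kW$.*

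*Proof.* Draw $i$ with probability $|w_i|/W$. Independently for every block $\beta$, draw uniform proper even labels $A_\beta,B_\beta$ and a uniform sign $\sigma_\beta$. Prepare
$$2^{-m}\prod_\beta(1+\sigma_\beta\Gamma_{B_\beta}), \tag{5}$$
evolve for time $t_i$, and measure each $\Gamma_{A_\beta}$, obtaining $y_\beta\in\{\pm1\}$.

Take a pair $(A,B)=(C\cup E^D_V,D\cup E^D_V)$ from (3). Both labels are block-even. The drawn labels agree with them on all active blocks with a known probability, which is at least $1/C_k$. On this event, record $\prod_{\beta\text{ active}}\sigma_\beta y_\beta$ divided by that probability. Otherwise record zero.

Averaging (5) against the active signs gives $\pm2^{-m}\Gamma_B$. Up to a known sign, the record therefore has conditional mean $\Phi_{t_i}(A,B)$ given $i$. Multiply by $a_V^DW\operatorname{sgn}w_i$ and sum over $V$. ∎

**Proposition 5.2 (One-pulse estimator).** *For an admissible partition, there is a two-sample experiment on the system modes alone, with one even unitary between the samples, that has the following property. For every query with $C\ne D$, it yields an estimator $Z$ with*
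$$|Z|\le C_kW^2,\qquad|\mathbb EZ-\Lambda_{C,D}^2|\le3\cdot4^kW\Delta .$$

*Proof.* We first construct the gates. Let $A_\beta,B'_\beta$ be proper labels of equal parity on a block. Then an even unitary $U_\beta$ on that block satisfies $U_\beta\Gamma_{A_\beta}U_\beta^\dagger=\Gamma_{B'_\beta}$. For even labels, this holds because both operators are traceless involutions on each parity sector. For odd labels, both are off-diagonal in the parity decomposition, with unitary upper corners $v$ and $v'$, and we take $U_\beta=\operatorname{diag}(v'v^\dagger,1)$. Fix one such gate for each pair.

Draw $i,i'$ independently as in Proposition 5.1, and put $s=t_i$, $t=t_{i'}$. Independently for every block, draw a uniform sign $\sigma_\beta$ and a uniform quadruple $(A'_\beta,B'_\beta,A_\beta,B_\beta)$ of proper labels. Here $A'_\beta,B_\beta$ must be even and $B'_\beta,A_\beta$ must have equal parity. Also draw a uniform even label $S\subseteq[2m]$. The experiment is as follows.

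1. Prepare (5) and evolve for time $s$.
2. Apply $\Gamma_S$ and then $U=\prod_\beta U_\beta$.
3. Evolve for time $t$ and measure each $\Gamma_{A'_\beta}$, obtaining $y_\beta$.

Take $(A,B)=(C\cup E_V^D,D\cup E_V^D)$ and $(A',B')=(C\cup E_{V'}^C,D\cup E_{V'}^C)$ from (3). The labels $B,A'$ are block-even. On each block, both $A$ and $B'$ have the parity of $C\triangle D$. The restrictions of these four labels to an active block thus form an allowed quadruple. If the drawn quadruples match them on all active blocks, record
$$(-1)^{|S\cap A|}\prod_{\beta\text{ active}}\sigma_\beta y_\beta$$
divided by the matching probability, which is at least $1/C_k$. Otherwise record zero.

We compute the mean given $s,t$. Averaging over the signs again gives the input $\pm2^{-m}\Gamma_B$. Since $\Gamma_S\Gamma_E\Gamma_S=(-1)^{|S\cap E|}\Gamma_E$, the weighted average over even $S$ keeps only $E=A$ and $E=A^c$. It therefore turns $e^{s\mathcal L}(\Gamma_B)$ into
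$$\Phi_s(A,B)\Gamma_A+\Phi_s(A^c,B)\Gamma_{A^c}.$$
Conjugation by $U$ maps $\Gamma_A$ to $\pm\Gamma_{B'}$. It fixes the total parity, so it maps $\Gamma_{A^c}$ to $\pm\Gamma_{(B')^c}$. Neither sign depends on the times or on the inactive blocks. Up to a known sign, the conditional mean is
$$\Phi_t(A',B')\Phi_s(A,B)\pm\Phi_t(A',(B')^c)\Phi_s(A^c,B). \tag{6}$$

To obtain $Z$, multiply the sign-corrected record by $a_V^Da_{V'}^CW^2\operatorname{sgn}(w_iw_{i'})$ and sum over $V,V'$. The first term of (6) contributes exactly $\Lambda^C\Lambda^D$. By (2) and (4), this is within $2\cdot4^kW\Delta$ of $\Lambda_{C,D}^2$.

For the second term, $A^c\triangle B=(C\triangle D)^c$ is supported on at least $m-k>k$ modes. Hence $\dot\Phi_0(A^c,B)=0$, and Lemma 4.2 gives $|\sum_iw_i\Phi_{t_i}(A^c,B)|\le\Delta$. Its total contribution is at most $4^kW\Delta$. ∎

A uniform even $S$ is the symmetric difference of a uniformly random family of pairs $\{a,a+1\}$. For blocks of consecutive modes, the pulse is therefore a constant-depth circuit of even gates on $O(k)$ consecutive modes.

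### 5.2 Screening and learning guarantee

**Theorem 5.3 (One-pulse structure learning).** *Let $m\ge3k+2$, $\mathsf d\ge1$, $0<\varepsilon\le\bar\alpha$, and $\delta\in(0,1)$. Suppose that $\mathcal L$ has degree $\mathsf d$ with tail $b\le\varepsilon/4^{k+1}$. A two-round protocol of depth two, without external modes, returns $\widehat x$ with $\|\widehat x-x\|_{\mathrm{loc},1}\le\varepsilon$ with probability at least $1-\delta$. It uses*
$$N=O_k\Big(\nu^{-4}\log^8(e/\nu)\log\frac m\delta\Big)$$
*samples, each lasting at most $(8k\bar\alpha)^{-1}$, and $O_k(m^kN)$ classical operations.*

*Proof.* By Lemma 3.1, it suffices to estimate every $\Lambda_{C,D}$ to error $\varepsilon_L=\nu\bar\alpha/(18\cdot16^k)$. Choose $\ell=O_k(\log(e/\nu))$ such that
$$3\cdot4^kW\Delta\le\varepsilon_L^2/8,\qquad2^k\Delta\le\varepsilon_L/2.$$
Partition the modes into consecutive blocks with sizes between $3k+2$ and $6k+3$. The *link* of a query is the set of blocks on which $C\triangle D$ is odd. Its size is even and at most $k$.

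*First round.* Repeat the experiment of Proposition 5.2 $O_k(W^4\varepsilon_L^{-4}\log(m/\delta))$ times. By Hoeffding's inequality and a union bound, this estimates $\Lambda_{C,D}^2$ to error $\varepsilon_L^2/4$ for all queries with nonempty link, with probability at least $1-\delta/2$.

Retain such a query if its estimate is at least $\varepsilon_L^2/2$. Assign the value zero to the others, which incurs error at most $\varepsilon_L$. Each retained query has $|\Lambda_{C,D}|\ge\varepsilon_L/2$.

*Coloring.* By (2), the terms that meet every block of a retained link have total strength at least $\varepsilon_L/2$. The terms meeting a fixed block have total strength at most $(6k+3)\bar\alpha$, and each counts toward at most $2^k$ links. Thus each block lies in at most $2^{k+1}(6k+3)\bar\alpha/\varepsilon_L$ retained links. The protocol aborts if this bound is violated. Otherwise, greedy coloring divides the retained links into $O_k(1/\nu)$ classes of pairwise disjoint links.

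*Second round.* For each class, merge the blocks in each of its links. The resulting partition is admissible. If a query's link belongs to the class, then $C\triangle D$ is block-even for this partition. Queries with empty link are covered by the original partition.

For each partition, repeat the experiment of Proposition 5.1 $O_k(W^2\varepsilon_L^{-2}\log(m/\delta))$ times. By Hoeffding's inequality and (4), all remaining entries are estimated to error $\varepsilon_L$ with probability at least $1-\delta/2$.

The two rounds use $O_k(\ell^8\nu^{-4}\log(m/\delta))$ and $O_k(\ell^4\nu^{-3}\log(m/\delta))$ samples. Each estimator reads only $O_k(1)$ entries of the experimental record. ∎

The convex fit of [1, Corollary 7.3] turns $\widehat x$ into a valid $k$-local generator with error at most $3\varepsilon$, using no further samples.

## 6 Joint measurements on a hidden fermionic correlation

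The lower bound reduces to a problem about states. Take modes $0,1,\dots,n$, called the *hub* and the *leaves*, and one Majorana $\zeta_j$ on each. For $0<u\le1/2$ and $j\in[n]$, set
$$P_j=i\zeta_0\zeta_j,\qquad\rho_j=2^{-n-1}(1+uP_j). \tag{7}$$
The task is to identify $j$ from copies of $\rho_j$. In this section measurements need not be even, and all implied constants are absolute.

### 6.1 Monogamy under a measurement

The first lemma controls how much one measurement can reveal about many correlations that share a small system. Its main term involves only states of that system.

**Lemma 6.1 (Shared-system bound).** *Let $Q=\sum_\mu A_\mu\otimes B_\mu$ act on $\mathbb C^d\otimes\mathcal H$, where $\mathcal H$ is finite-dimensional, all $A_\mu,B_\mu$ are Hermitian, and $\tau(B_\mu B_{\mu'})=\delta_{\mu\mu'}$. Suppose $\|Q\|\le R$, and put*
$$K=\max_{\psi}\sum_\mu\psi(A_\mu)^2,$$
*where $\psi$ ranges over states on $\mathbb C^d$. On $\mathbb C^d\otimes\mathcal H^{\otimes q}$, let $Q_j$ be the copy of $Q$ acting on $\mathbb C^d$ and the $j$th factor $\mathcal H$. Every random state $\phi$ with $\mathbb E\phi=\tau$ satisfies*
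$$\mathbb E\,\frac1q\sum_{j=1}^q\phi(Q_j)^2\le2K+O\big(R^2\log(2d)\,q^{-1/4}\big).$$

*Proof.* Put $R_1=R\sqrt{2\log(2d)}$ and $\lambda=q^{-1/4}/R_1$. With independent uniform signs $z_j$, consider
$$\mathcal Z=\mathbb E_z\,\tau\big(e^{\lambda\sum_jz_jQ_j}\big).$$
Write $\tau=\mathbb E\phi$ and apply Jensen's inequality twice. Since $\log\cosh y\ge y^2/4$ for $|y|\le1$,
$$\log\mathcal Z\ge\log\mathbb E\prod_j\cosh\big(\lambda\phi(Q_j)\big)\ge\frac{\lambda^2}4\,\mathbb E\sum_j\phi(Q_j)^2. \tag{8}$$

We compare $\mathcal Z$ with a model on $\mathbb C^d$ alone. Let $\mathsf G=\sum_\mu g_\mu A_\mu$, with independent standard Gaussians $g_\mu$. The operator $\sum_\mu A_\mu^2$ is the normalized partial trace of $Q^2$, so its norm is at most $R^2$. This gives $K\le R^2$, and the Gaussian matrix-series bound [18, Theorem 4.1.1] gives $\mathbb E\|\mathsf G\|\le R_1$. The function $g\mapsto\|\mathsf G\|$ is $\sqrt K$-Lipschitz. By Gaussian concentration [19, Theorem 5.5],
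$$\mathbb Ee^{y\|\mathsf G\|}\le e^{yR_1+y^2K/2}\qquad(y\ge0). \tag{9}$$

Replace the terms $X=\lambda z_jQ_j$ one at a time by independent copies $X'=\lambda\mathsf G_j$. At step $j$, condition on the sum $Y$ of all other terms. It acts trivially on the $j$th factor $\mathcal H$. For $f(t)=\tau(e^{Y+tX})$, Duhamel's formula and Hölder's inequality give
$$f''(0)=\int_0^1\tau\big(e^{sY}Xe^{(1-s)Y}X\big)\,ds,\qquad|f'''(t)|\le\|X\|^3e^{\|X\|}\tau(e^Y)\quad(0\le t\le1),$$
and likewise for $X'$.

Both first derivatives have mean zero. By orthonormality of the $B_\mu$, both second derivatives have mean
$$\lambda^2\sum_\mu\int_0^1\tau\big(e^{sY}A_\mu e^{(1-s)Y}A_\mu\big)\,ds .$$
Both expected Taylor remainders are $O(\lambda^3R_1^3)\tau(e^Y)$. For $X'$, this follows from $\lambda R_1\le1$, the inequality $v^3e^v\le6e^{2v}$, and (9) at $y=2/R_1$. Convexity also gives $\tau(e^Y)\le\mathbb E\tau(e^{Y+X'})$. Hence
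$$\mathbb E\tau(e^{Y+X})\le\big(1+O(\lambda^3R_1^3)\big)\,\mathbb E\tau(e^{Y+X'}).$$

After $q$ replacements, the exponent has the law of $\lambda\sqrt q\,\mathsf G$. By (9),
$$\log\mathcal Z\le O(q\lambda^3R_1^3)+\lambda\sqrt qR_1+\lambda^2qK/2 .$$
Combine this with (8) and divide by $\lambda^2q/4$. ∎

Anticommutation makes $K$ small through the following inequality. We include its short proof; compare [14].

**Lemma 6.2 (Squared Majorana expectations).** *Let $\Gamma_U$, $U\subseteq[c]$, be the Hermitian monomials in $c$ distinct Majoranas $\zeta^1,\dots,\zeta^c$. Every state $\psi$ satisfies*
$$\sum_{|U|\text{ even}}z^{|U|}\psi(\Gamma_U)^2\le(1+z^2)^{c/2}\qquad(z\ge0).$$

*Proof.* Replacing $\psi$ by its even part does not change the sum. Take a second copy of $\psi$ on primed modes. The operator
$$\prod_{s=1}^c(1+z\zeta^s\zeta'^s)=\sum_Uz^{|U|}\Gamma_U\Gamma'_U$$
is $(1+z^2)^{c/2}$ times a unitary. Its expectation in the two-copy state is the stated sum. ∎

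### 6.2 Information in one batch

Fix a POVM $\{M_y\}$ on $c$ copies. Let $p_j$ be its outcome law on $\rho_j^{\otimes c}$, and let $p_0$ be its law on the maximally mixed state. Write $\chi_j^2=\mathbb E_{p_0}(p_j/p_0-1)^2$.

**Proposition 6.3 (Quartic information bound).** *There is an absolute constant $C_0$ such that, for every even $q$ and every set of $q$ leaves, the average over that set satisfies*
$$\frac1q\sum_j\chi_j^2\le C_0\,c\,\Big(u^4e^{2cu^4}+e^{8cu^2}q^{-1/24}\Big).$$

*Proof.* Draw $y$ from $p_0$ and define the random state $\phi(X)=\tau(M_yX)/\tau(M_y)$. Then $\mathbb E\phi=\tau$. Let $P_j^s=i\zeta_0^s\zeta_j^s$ act on copy $s$. For fixed $j$, these involutions commute and are independent uniform signs under $\tau$. We may therefore evaluate functions on $\{\pm1\}^c$ at $\mathbf P_j=(P_j^1,\dots,P_j^c)$. We have
$$\chi_j^2=\mathbb E\,\phi\Big(\prod_s(1+uP_j^s)-1\Big)^2 .$$

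For $v\in\{\pm1\}^c$, write $v^T=\prod_{s\in T}v_s$ and split
$$\prod_s(1+uv_s)-1=u\sum_sv_s+f_0(v)+f_1(v),\qquad f_p(v)=\sum_{|T|\ge2,\ |T|\equiv p\ (\mathrm{mod}\ 2)}u^{|T|}v^T .$$
It suffices to bound the three contributions separately.

*The linear term.* For fixed $s$, the $P_j^s$ anticommute pairwise, so $\sum_j\phi(P_j^s)^2\le1$. By the triangle inequality, the linear term contributes at most $c^2u^2/q\le ce^{cu^2}/q$.

*Truncation.* Fix $f=f_p$, and take function norms under the uniform measure. We have
$$\Big\|\prod_s(1+uv_s)\Big\|_4=(1+6u^2+u^4)^{c/4}\le e^{2cu^2},\qquad\Big\|u\sum_sv_s\Big\|_4\le3^{1/4}u\sqrt c\le e^{2cu^2}.$$
Taking even or odd parts does not increase these norms. Thus $\|f\|_4\le L:=2e^{2cu^2}$.

Let $h$ be $f$ clipped to $[-R,R]$, where $R=q^{1/24}$. Since $|f-h|\le f^2/R$,
$$\mathbb E\,\phi\big((f-h)(\mathbf P_j)\big)^2\le\|f-h\|_2^2\le L^4/R^2. \tag{10}$$
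Clipping preserves the symmetry under $v\mapsto-v$. The Fourier coefficients $\widehat h(T)$ therefore vanish unless $|T|\equiv p\pmod 2$.

*Pairing the leaves.* Put $H_j=h(\mathbf P_j)$, $Q_{jl}=\frac12\{H_j,H_l\}$, and $r_j=\phi(H_j)$. Positivity of the variance and Cauchy–Schwarz give
$$|r|^4=\phi\Big(\sum_jr_jH_j\Big)^2\le\sum_{j,l}r_jr_l\,\phi(Q_{jl})\le|r|^2\Big(\sum_{j,l}\phi(Q_{jl})^2\Big)^{1/2}.$$
Consequently,
$$\Big(\mathbb E\,\frac1q\sum_j\phi(H_j)^2\Big)^2\le\frac{R^4}q+\mathbb E\,\frac1{q(q-1)}\sum_{j\ne l}\phi(Q_{jl})^2. \tag{11}$$
The last term is a mean, over perfect matchings of the $q$ leaves, of averages over the $q/2$ matched pairs. We bound it for each fixed matching.

Expanding $H_j$ and $H_l$ gives
$$Q_{jl}=\sum_{T,T'}\widehat h(T)\widehat h(T')\,\omega_{T,T'}\,\Gamma_{T\triangle T'}\,\Gamma^{jl}_{T,T'},\qquad\omega_{T,T'}\in\{0,\pm1\}.$$
Here $\Gamma_{T\triangle T'}$ is a monomial in the hub Majoranas $\zeta_0^s$. The Hermitian monomial $\Gamma^{jl}_{T,T'}$ contains $\zeta_j^s$ for $s\in T$ and $\zeta_l^s$ for $s\in T'$. These leaf monomials are orthonormal.

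Both factors are even, because $|T|\equiv|T'|\pmod 2$. Choose a Jordan–Wigner ordering that lists the $c$ hub modes first and then the modes of each matched pair consecutively. An even operator on one of these groups acts only on that group's tensor factor. Lemma 6.1 thus applies with $d=2^c$, with $q/2$ factors, and with norm bound $R^2$. From (11),
$$\mathbb E\,\frac1q\sum_j\phi(H_j)^2\le\sqrt{2K(h)}+O\big(R^2\sqrt c\,q^{-1/8}\big), \tag{12}$$
where
$$K(h):=\max_\psi\sum_{T,T'}\widehat h(T)^2\,\widehat h(T')^2\,\psi(\Gamma_{T\triangle T'})^2 .$$

*Bounding the hub term.* The triangle inequality and Parseval's identity give
$$\sqrt{K(h)}\le\sqrt{K(f)}+\|\widehat h\otimes\widehat h-\widehat f\otimes\widehat f\|_2\le\sqrt{K(f)}+2L^3/R. \tag{13}$$
For a fixed state $\psi$, group pairs by $U=T\triangle T'$ and apply Lemma 6.2:
$$\Sigma(z):=\sum_{|T|\equiv|T'|\ (\mathrm{mod}\ 2)}z^{|T|+|T'|}\psi(\Gamma_{T\triangle T'})^2=\sum_{|U|\text{ even}}(2z)^{|U|}(1+z^2)^{c-|U|}\psi(\Gamma_U)^2\le e^{3cz^2}.$$
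The sum defining $K(f)$ consists of terms of $\Sigma(u^2)$ with $|T|+|T'|\ge4$. All terms are nonnegative. With $z_0=\max\{u^2,c^{-1/2}\}$, this gives
$$K(f)\le(u^2/z_0)^4e^{3cz_0^2}\le c^2u^8e^{3+3cu^4}.$$
Hence $\sqrt{K(f)}\le5cu^4e^{2cu^4}$. Each remaining term in (10), (12), and (13) is $O(ce^{8cu^2}q^{-1/24})$. ∎

### 6.3 Adaptive protocols

**Theorem 6.4 (No gain from larger batches).** *There is an absolute constant $a_0>0$ such that the following holds. Let $0<u\le1/2$, $n\ge u^{-384}$, and $1\le c\le a_0u^{-2}\log n$. Suppose an adaptive protocol uses at most $c$ copies of $\rho_j$ per experiment and identifies a uniformly random $j\in[n]$ with probability at least $1/2$. Then it needs more than $a_0u^{-4}\log n$ copies.*

*Proof.* Suppose it uses at most $N\le a_0u^{-4}\log n$ copies. Group consecutive experiments until at least $c$ copies have been consumed or the protocol stops. After padding, the protocol consists of $M=\lceil N/c\rceil$ adaptively chosen POVMs on $2c$ copies each.

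Choose an even integer $q\in[\sqrt n,2\sqrt n]$. If $a_0\le1/1536$, then
$$e^{16cu^2}q^{-1/24}\le n^{16a_0-1/48}\le n^{-1/96}\le u^4 .$$
For every POVM used, Proposition 6.3 bounds the average of $\chi_j^2$ over any $q$ leaves by
$$4C_0cu^4e^{4cu^4}\le\kappa:=e^{C_1cu^4}-1,\qquad C_1=4C_0+4.$$
Call a leaf *exceptional* for a POVM if $\chi_j^2>\kappa$. Each POVM has fewer than $q$ exceptional leaves.

Let $\mathbb P_j$ be the transcript law under $\rho_j$, and let $\mathbb P_0$ be the law under the maximally mixed state. Let $\mathcal E_j$ be the event that $j$ is the output or is exceptional at some step. Each transcript lies in at most $Mq$ of these events, so $\sum_j\mathbb P_0(\mathcal E_j)\le Mq$.

Define $\mathbb P'_j$ by drawing an outcome from $p_0$ whenever $j$ is exceptional, and from $p_j$ otherwise. The laws $\mathbb P_j$ and $\mathbb P'_j$ agree outside $\mathcal E_j$, so they give $\mathcal E_j$ the same probability. Conditioning step by step yields
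$$\mathbb E_{\mathbb P_0}\Big(\frac{d\mathbb P'_j}{d\mathbb P_0}\Big)^2\le(1+\kappa)^M\le e^{C_1u^4(N+c)}\le n^{2C_1a_0}.$$
Also $M\le N\le n^{1/96}\log n$. By Cauchy–Schwarz, the success probability is at most
$$\frac1n\sum_j\mathbb P'_j(\mathcal E_j)\le\Big(n^{2C_1a_0}\,\frac{Mq}n\Big)^{1/2}\le\big(2n^{2C_1a_0+1/96-1/2}\log n\big)^{1/2}.$$
Take $a_0\le1/(8C_1)$. Since $n\ge2^{384}$, the right side is below $1/2$, a contradiction. ∎

**Corollary 6.5 (Covariance estimation).** *There is an absolute constant $a>0$ such that the following holds for $0<\varepsilon\le1/6$, $m\ge\varepsilon^{-400}$, and $2\le c\le a\varepsilon^{-2}\log m$. With adaptive $c$-copy measurements, $\Theta(\varepsilon^{-4}\log m)$ copies are necessary and sufficient to estimate all Majorana bilinears of an $m$-mode state to error $\varepsilon$ with probability $2/3$.*

*Proof.* Such estimates identify $j$ in (7) when $u=3\varepsilon$, so Theorem 6.4 gives the lower bound. By [7, Theorem 6], any $M$ Pauli observables can be estimated with $O(\varepsilon^{-4}\log M)$ two-copy measurements. ∎

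## 7 Optimality of the quartic rate

### 7.1 A dissipative family with a program state

Number the system modes $0,\dots,m-1$, and choose one Majorana $\xi_j$ on each. Let $J\subseteq\{1,\dots,m-1\}$ have size $p$, let $g=\bar\alpha/4$, and let $0<\theta\le1/(4p)$. Define $\mathcal L_J$ to have no Hamiltonian and the following nonzero entries of $G$, indexed by the $\xi_j$:
$$G_{jj}=g\quad(0\le j<m),\qquad G_{0j}=-G_{j0}=ig\theta\quad(j\in J).$$

For each $j\in J$, place the positive semidefinite block $g\theta\begin{pmatrix}1&i\\-i&1\end{pmatrix}$ on $\{0,j\}$. The remainder of $G$ is diagonal with entries in $[0,g]$. Each dissipator basis map has $2\to2$ norm at most two. Thus $\mathcal L_J$ is a valid $2$-local generator of strength at most $2g+8gp\theta\le\bar\alpha$. Its degree is $2p+1$.

**Lemma 7.1 (Exact simulation).** *Let $\zeta_j$ be Majoranas on $m$ fresh modes in the state*
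$$\sigma_J=2^{-m}\Big(1+\theta\sum_{j\in J}i\zeta_0\zeta_j\Big).$$
*For every $t\ge0$, the action of $e^{t\mathcal L_J}$ on even states of the system and any ancillas can be implemented by applying an even unitary independent of $J$ and then discarding the fresh modes.*

*Proof.* It suffices to compare the two Heisenberg evolutions on an even monomial $X$ of the system and ancillas. Let $n_j=1$ if $X$ contains $\xi_j$, and $n_j=0$ otherwise. Put $w=\sum_jn_j$ and $s_j=(-1)^{n_j}$, so that $X\xi_j=s_j\xi_jX$. The entry $G_{jl}$ contributes
$$G_{jl}\big(\xi_lX\xi_j-\tfrac12\{\xi_l\xi_j,X\}\big)=G_{jl}\big(s_j-\tfrac12-\tfrac12s_js_l\big)\xi_l\xi_jX$$
to $\mathcal L_J^\dagger(X)$. Summing these contributions gives
$$\mathcal L_J^\dagger(X)=-2gwX+4gX',\qquad X'=\theta\sum_{j\in J}n_0n_j\,i\xi_0\xi_jX .$$
Every monomial of $X'$ lacks $\xi_0$ and contains $w-2$ of the $\xi_j$. Hence $\mathcal L_J^\dagger(X')=-2g(w-2)X'$. With $r=e^{-2gt}$, solving this triangular system yields
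$$e^{t\mathcal L_J^\dagger}(X)=r^wX+(1-r^2)r^{w-2}X'. \tag{14}$$

Now use the product of two-mode rotations whose Heisenberg action is $\xi_j\mapsto r\xi_j+\sqrt{1-r^2}\,\zeta_j$. Substitute this into $X$ and take the expectation in $\sigma_J$. Only the term with no $\zeta$ and the terms with exactly $\zeta_0\zeta_j$, $j\in J$, survive. They give the two terms of (14). ∎

### 7.2 Sample lower bound

**Theorem 7.2 (Quartic lower bound).** *There is an absolute constant $a>0$ such that the following holds. Let $k\ge2$, $\mathsf d\ge3$, $0<\varepsilon\le\bar\alpha/64$, and $m\ge\nu^{-400}$. Consider an adaptive protocol with arbitrary ancillas, controls, measurements, and evolution times, and with depth*
$$c\le a\,\nu^{-2}\log m .$$
*Suppose it achieves $\|\widehat x-x\|_{\mathrm{loc},1}\le\varepsilon$ with probability at least $2/3$ for every $k$-local generator of strength at most $\bar\alpha$ and degree at most $\mathsf d$. Then it needs*
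$$N\ge a\,\nu^{-4}\log m=a\,\frac{\bar\alpha^4\mathsf d^4}{\varepsilon^4}\log m$$
*samples.*

*Proof.* Set $p=\lfloor(\mathsf d-1)/2\rfloor$, $\theta=4\varepsilon/(pg)$, and $u=2\theta$. Then $p\theta\le1/4$. Since $\mathsf d/4\le p\le\mathsf d/2$, we have $64\nu\le u\le128\nu$.

Choose $p$ disjoint groups of $n=\lfloor(m-1)/p\rfloor$ leaves. The inequality $p\le1/(128\nu)$ gives $n\ge\nu m$. In particular, $n\ge u^{-384}$ and $\log n\ge\frac12\log m$.

Form $J$ by drawing one leaf uniformly from each group, and run the protocol on $\mathcal L_J$. In each group, guess a leaf maximizing $|\widehat G_{0j}|$. A wrong guess requires total coefficient error at least $g\theta$ in that group. All these coefficients involve mode $0$, and $\varepsilon=pg\theta/4$. On the success event, at least three quarters of the guesses are therefore correct.

The expected fraction of correct guesses is thus at least $1/2$. By averaging, we can fix one group, and fix the leaves drawn from all other groups, so that the remaining uniform leaf $j_*$ is identified with probability at least $1/2$.

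Writing $P_j=i\zeta_0\zeta_j$, we have
$$\sigma_J=\frac12\cdot\frac{1+uP_{j_*}}{2^m}+\frac12\cdot\frac{1+u\sum_{j\in J\setminus\{j_*\}}P_j}{2^m}.$$
The first state is $\rho_{j_*}$ with maximally mixed modes appended. The second is known, and it is positive because $up\le1/2$. One copy of $\rho_{j_*}$ therefore supplies one copy of $\sigma_J$. By Lemma 7.1, it supplies one sample of any duration.

Theorem 6.4 now applies to the simulated protocol. The claim follows with $a=a_0/(2\cdot128^4)$. ∎

**Remark 7.3 (Role of the pulse).** At depth one, only the linear term in Proposition 6.3 is present, so $\sum_j\chi_j^2\le u^2$. This is the familiar single-copy obstruction for anticommuting observables [7, 9], which forces $\Omega(nu^{-2})$ copies. By the reduction above, a logarithmic sample count requires depth at least two.

### 7.3 Beyond the depth threshold

Dimension-free shadow tomography [11], [12, Theorem 1.1] estimates $M$ observables of norm at most one to error $\epsilon$, with probability $1-\delta$, by a joint measurement on $O(\epsilon^{-2}\log M\log(M/\delta))$ copies. It shows that the depth restriction in Theorem 7.2 cannot be relaxed by more than logarithmic factors.

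**Proposition 7.4 (Unrestricted depth).** *Under the assumptions of Theorem 5.3, a protocol with ancillas and unrestricted depth achieves the same error and success probability with $\widetilde O_k(\nu^{-2}\log m\log(m/\delta))$ samples.*

*Proof.* Use the original partition and the parameters $\ell,\varepsilon_L$ from Theorem 5.3. Perform the preparation and evolution of Proposition 5.1. Instead of measuring, store the output together with the classical record of $i$, $B_\beta$, and $\sigma_\beta$. Each sample produces one copy of a fixed even state.

For any query, replace the output record in that estimator by the observable $\Gamma_{C\cup E_V^D}$ itself, and require only the input labels to match. This defines an observable on the stored state with mean $\Lambda^D$ and norm at most $C_kW$.

Apply shadow tomography to these $O_k(m^k)$ observables with error $\varepsilon_L/2$. Replacing each effect by its even part leaves the outcome law unchanged. Equation (4) and Lemma 3.1 complete the proof. ∎

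## 8 Discussion

Fermionic structure learning can be carried out on the system's own modes with logarithmic dependence on system size. One pulse already attains the optimal sample count, up to factors of $\log(1/\nu)$. Additional ancillas and pulses do not improve this rate until a single experiment holds about as many samples as the entire qubit protocol uses. In particular, no protocol whose depth is independent of $m$ combines logarithmic size dependence with the standard quantum limit.

Some questions remain open. Theorem 7.2 counts channel uses. It gives the corresponding total-time bound when each use lasts $\Omega(1/\bar\alpha)$, but we have not proved one for arbitrarily fast control. The pulse is assumed ideal, its block gates need not be Gaussian or number conserving, and routing in the second round is not counted. It would be useful to know whether number-conserving operations attain the same rate for the coefficients they can identify.

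## Appendix A. Proof of the linear derivative formula

We adapt the support-growth argument of [1, 2] so that only the input label has to be small.

*Proof of Lemma 4.2.* Put $q=2k(k+1)$, $T=(8k\bar\alpha)^{-1}$, and $f(t)=\Phi_t(A,B)$. Each local term changes a label on at most $k$ modes. Hence
$$f^{(j)}(0)=\langle(\mathcal L^\dagger)^j\Gamma_A,\Gamma_B\rangle$$
vanishes unless $|\operatorname{supp}A|\le q+jk$.

In that case, expand $(\mathcal L^\dagger)^j\Gamma_A$ into sequences of local terms. The operator remains even. By (1), each term must meet the support accumulated so far, and it enlarges that support by at most $k$ modes. The strength bound gives
$$|f^{(j)}(0)|\le\bar\alpha^j\prod_{i=0}^{j-1}(q+jk+ik)\le(k\bar\alpha)^j\,j!\binom{q+2j-1}j\le2^q(4k\bar\alpha)^j\,j! .$$
On $[0,T]$, the Taylor polynomial of degree $\ell$ therefore approximates $f$ to error $2^{q-\ell}$.

Take $t_i=T(1-\cos(\pi i/\ell))/2$. Let $w_i$ be the derivative at zero of the $i$th Lagrange basis polynomial for these nodes. Then $\sum_iw_iP(t_i)=P'(0)$ for every polynomial $P$ of degree at most $\ell$. The product formula for the Lagrange basis shows that the signs of the $w_i$ alternate. Applying the identity to the Chebyshev polynomial of degree $\ell$ on $[0,T]$ thus gives
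$$\sum_i|w_i|=2\ell^2/T=W.$$
Applying it to the Taylor polynomial bounds the derivative error by $2^{q-\ell}W=\Delta$. ∎
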